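# OPTIMAL RATES FOR THE TUNED SMOOTHED BOOTSTRAP OVER HÖLDER CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed bootstrap spreads each observation by a nonnegative kernel, and it can be improved by tuning the kernel to the data, for instance by rescaling. We determine the best rate of convergence obtainable with a given amount of tuning. The data may choose from an arbitrary list of $2^p$ nonnegative kernels of bounded mass, which need not be of convolution type. For densities on $[0,1]^d$ in a Hölder ball of order $\beta>2$, the smallest worst-case $L_1$ risk is of exact order
$$\max\{n^{-\beta/(2\beta+d)},\ (n^2p^{\beta-2})^{-1/(d+4)}\}.$$
The minimax rate, which a single signed kernel attains, therefore requires of order $n^{d/(2\beta+d)}$ bits of tuning. We also find the exact order for the uniform estimation of linear functionals with integrands of Hölder order $\gamma<d/2$, assuming when $\gamma>1$ that the densities are bounded away from zero. If $2<\gamma<d/2$, polynomially many bits are needed before smoothing improves at all on the rate of the unsmoothed bootstrap.

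*Key words and phrases:* Bias reduction, bootstrap, functional estimation, kernel density estimation, minimax rate, nonnegative kernel, rescaling, smoothing.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent with distribution $F$ and density $f$, and let $F_n$ be their empirical distribution. The smoothed bootstrap of Efron (1979) picks an observation at random and perturbs it. Since the perturbation has to be simulated, its kernel must be nonnegative, and this limits the accuracy. On the line, an estimator based on a bounded, symmetric, compactly supported probability kernel has $L_1$ risk at least of order $n^{-2/5}$ for every $f$ (Devroye and Penrod (1984)). Hall *et al.* (1989) met the same limitation in estimating the variance of a sample quantile.

One remedy is to give the kernel adjustable parameters. Silverman and Young (1987) and Jones (1991) shrank the smoothed distribution so as to restore the sample variance. Wang (1995) left the amount of shrinking free. In his method a bootstrap observation has the form
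$$X^*=\bar X+s(X_J+hZ-\bar X),\tag{1.1}$$
where $J$ is a random index and $Z$ is drawn from the kernel. He showed that the ideal $s$ improves the rate for the variance of one sample quantile. For the whole density it improves only the constant in the mean integrated squared error, unless $f$ is normal. A single quantile variance is multiplied by $s^2$ and can thus be given any value, so the harder problem is the accuracy of the resampling distribution as a whole.

Other authors have used a few more parameters, through a transformation (Wand *et al.* (1991)) or a parametric start (Hjort and Glad (1995)). Nonnegative estimators with higher-order bias have been obtained by letting the kernel depend on an entire pilot function; see Abramson (1982), Jones *et al.* (1995), Hall and Minnotte (2002) and Epstein *et al.* (2025). Devroye and Lugosi (2000) showed that the best variable bandwidth cannot be matched by any data-based choice. All these results concern particular constructions. It does not appear to be known how much tuning a given accuracy requires, or what the best construction with a given amount of tuning achieves. We answer both questions up to constant factors.

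Fix $W\ge1$. A *rule* $K$ assigns measurably to each $x\in\mathbb R^d$ a nonnegative measure $K(x,\cdot)$ on $\mathbb R^d$ of mass at most $W$. It is *proper* if every mass equals one. Write $Ka(x)=\int a(y)K(x,dy)$ and $FK=\int K(x,\cdot)F(dx)$, so that
$$F_nK=\frac1n\sum_{i=1}^nK(X_i,\cdot).$$
A rule may move, reweight and spread an observation in any manner. The identity rule gives the unsmoothed bootstrap. A *$p$-bit smoother*, $p\ge1$, is an estimator $F_n\hat K$ in which $\hat K$ is selected by the data from a nonrandom list $\mathcal K$ of at most $2^p$ rules. The list may depend on $n$, and the method of selection is unrestricted. Real parameters such as those in (1.1) are treated in Section 4.

For $t>0$, let $k$ be the largest integer less than $t$. The Hölder norm $\|a\|_t$ is the maximum of the supremum norms of the partial derivatives of orders $0,\ldots,k$ and the $(t-k)$-Hölder constants of those of order $k$. Let $\|a\|_0$ be the supremum norm of a Borel function. For a signed measure $\nu$ put $\nu(a)=\int a\,d\nu$ and
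$$D_\gamma(\nu)=\sup\{|\nu(a)|:\|a\|_\gamma\le1\}.$$
Then $D_\gamma(\hat F-F)$ is the largest plug-in error over a class of linear functionals. In particular, $D_0$ gives the $L_1$ error of a density estimate, and on a bounded set $D_1$ is equivalent to the Wasserstein distance of order one.

Let $I=[0,1]^d$, and let $\mathcal F$ be the class of densities on $I$ satisfying $f\ge\lambda$ and $\|f\|_\beta\le L$ there. We assume throughout that
$$\beta>2,\qquad 0\le\gamma<d/2,\qquad L>1,\qquad 0\le\lambda<1.\tag{1.2}$$
Define
$$R(n,p)=\inf\ \sup_{f\in\mathcal F}E\,D_\gamma(F_n\hat K-F),$$
the infimum being over all $p$-bit smoothers. Our main result is that, provided $\lambda>0$ when $\gamma>1$, the risk $R(n,p)$ lies for all $n$ and $p$ between constant multiples of
$$r(n,p)=\max\left[n^{-\frac{\beta+\gamma}{2\beta+d}},\ \min\left\{n^{-\frac\gamma d},\ \left(n^2p^{(\beta+\gamma-2)(1-2\gamma/d)}\right)^{-\frac1{d+4-2\gamma}}\right\}\right].\tag{1.3}$$
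The first term is the known minimax rate over all estimators, which is attained by signed linear estimators (Liang (2021), Uppal *et al.* (2019)). The second is the rate of $F_n$. The third describes what tuning achieves under nonnegativity.

The proofs use another form of (1.3). Put $\delta_n=n^{-1/(2\beta+d)}$. For $\delta_n\le\delta\le1$, let $h$ be the smallest number satisfying
$$h\ge n^{-1/d}\qquad\text{and}\qquad n^{-1/2}h^{\gamma-d/2}\le h^2\delta^{\beta+\gamma-2},\tag{1.4}$$
and put $\rho=\rho(\delta)=n^{-1/2}h^{\gamma-d/2}$. Then $h\le\delta$ and $\rho(\delta)=r(n,\delta^{-d})$. Unless $h=n^{-1/d}$, the second relation in (1.4) is an equality.

The interpretation is that $p$ bits describe $f$ down to the length scale $\delta=p^{-1/d}$. The undescribed part has second derivatives of size $\delta^{\beta-2}$ and incurs a second-order bias. Formula (1.4) balances this bias against the sampling error at bandwidth $h$.

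Section 2 proves the lower bound, Section 3 shows that it is attained, and Section 4 draws the consequences. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line. We often use the fact that changing $p$ by a bounded factor changes $r(n,p)$ by a bounded factor.

## 2. Limits of tuning

The second assertion of the following theorem allows the rule to be selected by an oracle who sees both the sample and $f$.

THEOREM 2.1. *Under* (1.2) *there is $c>0$ such that $R(n,p)\ge c\,r(n,p)$ for all $n,p\ge1$. Moreover, if $p\le c\,n^{d/(2\beta+d)}$, then for every list $\mathcal K$ of at most $2^p$ rules there is $f\in\mathcal F$ with*
$$E\min_{K\in\mathcal K}D_\gamma(F_nK-F)\ge c\,r(n,p).\tag{2.1}$$

We shall show that any one rule serves only an exponentially small fraction of a cube of densities. The idea of testing a positive operator on a nonnegative function with a quadratic zero is due to Korovkin (1960). The difficulty here is that these functions must be built from the densities that the rule serves, and we know nothing about those densities except their number.

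The first lemma supplies the required structure. It is a pairwise variant of the lemma of Chang (2002) on large Fourier coefficients.

LEMMA 2.1. *Let $\mathcal G$ contain a fraction at least $e^{-H}$ of $\{-1,1\}^m$, let $\bar E$ denote the average over $\mathcal G$, and let $\theta>0$. Then all but at most $4H/\theta^2$ indices $i$ satisfy*
$$|\bar E\omega_i|\le\theta\quad\text{and}\quad|\bar E\omega_i\omega_{i'}|\le\theta\ \text{ for every }i'\ne i.\tag{2.2}$$

PROOF. Put $\omega_0=1$, and join distinct $i,i'\in\{0,\ldots,m\}$ when $|\bar E\omega_i\omega_{i'}|>\theta$. Take a spanning tree of each component, with $k$ edges in all. At most $2k$ indices violate (2.2).

Under the uniform distribution on the whole cube, the products $\omega_i\omega_{i'}$ along the edges of this forest are independent uniform signs. Some signed sum $Y$ of them has $\bar EY\ge k\theta$. By Jensen's inequality,
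$$e^{k\theta^2}\le\bar Ee^{\theta Y}\le e^H(\cosh\theta)^k\le e^{H+k\theta^2/2}.$$
Hence $k\le2H/\theta^2$. □

LEMMA 2.2. *For a bounded function $v$ and a Borel set $A$,*
$$E|(F_n-F)(v)|\ge\frac{|\operatorname{cov}\{v(X_1),1_A(X_1)\}|}{\{1+3nF(A)\}^{1/2}}.$$

PROOF. We may assume that $q=F(A)\{1-F(A)\}>0$. Put $Y=n(F_n-F)(A)$. By conditioning on the indicators $1_A(X_i)$, the left side is at least $|\operatorname{cov}\{v(X_1),1_A(X_1)\}|\,E|Y|/(nq)$. Now $EY^2=nq$ and $EY^4\le nq(1+3nq)$. Hölder's inequality gives $E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}$, and the result follows. □

We next construct the cube. Choose infinitely differentiable functions $\phi$ and $\psi$, compactly supported in $(0,1)^d$, with $0\le\phi\le1$, $\psi\ge0$ and $\int\psi=1$. We require that $\phi=1$ and $\psi=0$ on $I_0=[1/3,2/3]^d$. Put
$$\pi(z)=(1,z_1,\ldots,z_d,|z|^2)^T,\qquad\Phi(z)=\phi(z)\pi(z)-\psi(z)\int\phi\pi.$$
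For $\delta=2^{-l}$, divide $I$ into $N=\delta^{-d}$ cubes $Q_j=x_j+\delta I$, and let $z_j(x)=(x-x_j)/\delta$. For $\omega=(\omega_1,\ldots,\omega_N)$ with $\omega_j\in\{-1,1\}^{d+2}$, define
$$u_{l,\omega}(x)=\sum_{j=1}^N\omega_j^T\Phi\{z_j(x)\},\qquad f_\omega=g+\tau\delta^\beta u_{l,\omega}.$$
Here $0<\tau\le1$ is fixed, and $g$ is any density on $\mathbb R^d$ such that, for a fixed $B$,
$$g\le B\ \text{ everywhere},\qquad g\ge1/B\ \text{ and }\ \|g\|_{\max(2,\gamma+1)}\le B\ \text{ on }I.\tag{2.3}$$
Note that $\int u_{l,\omega}=0$ and $\|u_{l,\omega}\|_t\le C_t\delta^{-t}$ for every $t\ge0$.

We work with the seminorm
$$S_\delta(\nu)=\sup\{|\nu(a)|:\|a\|_\gamma\le1,\ \|a\|_0\le\delta^\gamma\}\le D_\gamma(\nu).$$
If $0<\ell\le\delta$, and the functions $a_i$, $i\in\mathbb Z^d$, are supported in $[-1,1]^d$ and have $\|a_i\|_\gamma\le C$, then by scaling
$$\Big|\nu\Big(\sum_ia_i(\cdot/\ell-i)\Big)\Big|\le C\ell^{-\gamma}S_\delta(\nu).\tag{2.4}$$

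LEMMA 2.3. *There are $c_1,c_2,\delta_0>0$, depending only on $d,\beta,\gamma,B,W$ and $\tau$, with the following property. If $\delta_n\le\delta\le\delta_0$ and $K$ is any rule, then the fraction of $\omega$ for which*
$$E_\omega S_\delta(F_nK-F_\omega)\le c_1\rho(\delta)\tag{2.5}$$
*is less than $e^{-c_2N}$.*

PROOF. Put $\mu=1/(2B)$. For small $\delta_0$, each $f_\omega$ is a density bounded by $2B$, and on $I$ it satisfies $f_\omega\ge\mu$ and $\|f_\omega\|_2\le C$. Let $\theta$ be a small constant, to be fixed below, and let $c_2=\theta^2/8$.

Suppose that the set $\mathcal G$ of solutions of (2.5) has fraction at least $e^{-c_2N}$. By Jensen's inequality,
$$S_\delta(F_\omega K-F_\omega)\le c_1\rho,\qquad\omega\in\mathcal G.\tag{2.6}$$
Fix one member of $\mathcal G$, and write $f$ and $F$ for its density and distribution. No constant below depends on $c_1$.

*Step 1: functions with a quadratic zero.* Call $Q_j$ good if all the coordinates of $\omega_j$ satisfy (2.2). By Lemma 2.1, at least $N/2$ cubes are good. Let $\Sigma_{jk}$ be the cross-covariance matrix of $\omega_j$ and $\omega_k$ under $\bar E$. If $Q_j$ is good, then $\Sigma_{jj}$ is entrywise within $2\theta$ of the identity, and every $\Sigma_{jk}$ with $k\ne j$ is entrywise within $2\theta$ of zero. For small $\theta$, the inverse of $\Sigma_{jj}$ has norm at most 2.

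Let $y$ lie in a good cube $Q_j$, with $w=z_j(y)\in I_0$. Define a polynomial $P_y$ and its coefficient vector $t(y)$ by
$$P_y(z)=f(y)+\delta\nabla f(y)^T(z-w)-\frac{\mu}{2d}|z-w|^2=t(y)^T\pi(z).$$
Then $|t(y)|\le C$. For small $\delta_0$ we have $P_y\ge\mu/2-C\delta\ge0$ on $I$, and Taylor's formula gives
$$f(x)-P_y\{z_j(x)\}\ge\frac\mu{4d}\,\frac{|x-y|^2}{\delta^2},\qquad x\in Q_j.$$
Since $P_y\ge0$, we also have $t(y)^T\Phi=\phi P_y-\psi\int\phi P_y\le P_y$ on $I$, with equality at $w$.

Now put
$$s_\omega(y)=t(y)^T\Sigma_{jj}^{-1}(\omega_j-\bar E\omega_j)$$
and
$$\chi_y(x)=\frac{\bar E\{s_\omega(y)f_\omega(x)\}}{\tau\delta^\beta}=\sum_kt(y)^T\Sigma_{jj}^{-1}\Sigma_{jk}\Phi\{z_k(x)\}.$$
On $Q_j$ this function equals $t(y)^T\Phi\{z_j(x)\}$, and outside $I$ it vanishes. On every other cube it is at most $C\theta$, where $C$ does not depend on $\theta$. Fix $\theta$ so that $C\theta\le\mu/2$. We conclude that
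$$\chi_y(y)=f(y),\qquad f(x)-\chi_y(x)\ge c\,f(x)\min(1,|x-y|^2/\delta^2)\quad\text{for all }x.\tag{2.7}$$

*Step 2: much of the mass moves by at most $h$.* Choose a nonzero infinitely differentiable $\zeta_0$, supported in $I_0$, with $0\le\zeta_0\le1$. Let $\zeta$ be the sum of $\zeta_0\circ z_j$ over the good cubes. Then $F(\zeta)\ge4c_0$, where $c_0=\mu\int\zeta_0/8$. The first part of (2.7) gives the identity
$$\iint\zeta(y)\{f(x)-\chi_y(x)\}K(x,dy)\,dx=(FK-F)(\zeta)-\frac{\bar E\{(F_\omega K-F_\omega)(\zeta s_\omega)\}}{\tau\delta^\beta}.$$
In the coordinate $z_j$, the function $f$ has bounded Hölder norm of order $\gamma+1$. Hence $\zeta s_\omega$ has bounded norm of order $\gamma$ in that coordinate. By (2.4) with $\ell=\delta$, together with (2.6) and (1.4), the right side of the identity is at most
$$Cc_1\rho\,\delta^{-\beta-\gamma}\le Cc_1h^2/\delta^2.$$
Since $K$ is nonnegative and $h\le\delta$, the second part of (2.7) yields
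$$\iint_{|x-y|>h}\zeta(y)K(x,dy)F(dx)\le Cc_1.$$
Also $FK(\zeta)\ge4c_0-Cc_1$, again by (2.4) and (2.6). Thus, for small $c_1$,
$$\iint_{|x-y|\le h,\ y\in I}K(x,dy)F(dx)\ge2c_0.\tag{2.8}$$

*Step 3: the sampling error is too large.* Take an infinitely differentiable $\vartheta\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Consider the functions $a_i=\vartheta(\cdot/h-i)$ whose supports meet $I$, and put $A_i=hi+[-2h,2h]^d$. We have $F(A_i)\le Ch^d$. By (2.8), for small $\delta_0$,
$$\sum_i\operatorname{cov}\{Ka_i(X_1),1_{A_i}(X_1)\}\ge2c_0-CWh^d\ge c_0.$$
Since $nh^d\ge1$, Lemma 2.2 gives
$$E\sum_i|(F_nK-FK)(a_i)|\ge c(nh^d)^{-1/2}.$$
Applying (2.4) with $\ell=h$ to signed sums of the $a_i$, we obtain $ES_\delta(F_nK-FK)\ge c\rho$. But (2.5) and (2.6) bound this expectation by $2c_1\rho$. This is a contradiction when $c_1$ is small. □

PROOF OF THEOREM 2.1. Put $C_0=\max(3/c_2,\ 8W^2/c_1^2,\ \delta_0^{-d})$, and take the largest dyadic $\delta$ with $N\ge C_0p$. Then $\delta\le\delta_0$ and $N\le2^dC_0p$.

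Suppose first that $\delta\ge\delta_n$. By Lemma 2.3, outside a fraction
$$2^pe^{-c_2N}\le e^{-2p}\tag{2.9}$$
of the $\omega$, inequality (2.5) fails for every $K\in\mathcal K$. Take such an $\omega$, and put $Y_K=S_\delta(F_nK-F_\omega)$. Changing one observation changes $Y_K$ by at most $2W\delta^\gamma/n$. The bounded differences inequality (McDiarmid (1989)) gives
$$E\exp\{t(EY_K-Y_K)\}\le\exp\{t^2W^2\delta^{2\gamma}/(2n)\}.$$
Summing over $K$, applying Jensen's inequality and optimizing over $t$, we get
$$E\max_K(EY_K-Y_K)\le W\delta^\gamma(2p/n)^{1/2}.$$
Since $h\le\delta$, we have $\rho\ge\delta^\gamma(N/n)^{1/2}$, so the last bound is at most $c_1\rho/2$. Therefore
$$E_\omega\min_{K\in\mathcal K}D_\gamma(F_nK-F_\omega)\ge c_1\rho/2\ge c\,r(n,p).\tag{2.10}$$
So far $g$ has been arbitrary subject to (2.3). If $g$ is uniform on $I$ and $\tau$ is small, every $f_\omega$ belongs to $\mathcal F$. This proves (2.1), and also the first assertion when $\delta\ge\delta_n$.

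If $\delta<\delta_n$, then $r(n,p)\le C\delta_n^{\beta+\gamma}$, and the usual bound for arbitrary estimators suffices. We recall its proof. Redefine $\delta$ as the dyadic number in $(\delta_n/2,\delta_n]$, and let $\varphi_j$ be the first coordinate of $\Phi\circ z_j$. For small $\tau$, the densities $1+\tau\delta^\beta\sum_j\pm\varphi_j$ lie in $\mathcal F$ and exceed $1/2$. By (2.4),
$$D_\gamma(\hat F-F)\ge c\delta^\gamma\sum_j|(\hat F-F)(\varphi_j)|.$$
The value $F(\varphi_j)$ equals $\pm c\delta^{\beta+d}$ according to the $j$-th sign. Changing that sign gives a Kullback–Leibler divergence between the samples of at most $Cn\delta^{2\beta+d}\le C$. Assouad's lemma (Tsybakov (2009), Chapter 2) now bounds the maximum risk below by $c\delta^{\beta+\gamma}$. □

The unfavorable density in Theorem 2.1 may change with $n$. The next theorem shows that, for $\gamma\le\beta-1$, the same bound holds at almost every fixed density of a natural random family. The family can be placed arbitrarily close to a normal density, so the bound is not a boundary effect.

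THEOREM 2.2. *In addition to* (1.2), *suppose that $\beta$ is not an integer and that $\gamma\le\beta-1$. Let $f_0$ be a bounded density on $\mathbb R^d$ which on $I$ is positive and has finite Hölder norm of order $\beta$. For sufficiently small $\tau>0$, let*
$$f=f_0+\tau\sum_{l\ge1}2^{-l\beta}u_{l,\omega^{(l)}},$$
*where all the signs are independent and uniform. Let $\mathcal K_n$ be nonrandom lists of at most $2^{p_n}$ rules, with $p_n\ge\log n$ and $p_n=o(n^{d/(2\beta+d)})$. Then, for almost every $f$,*
$$\liminf_{n\to\infty}\ r(n,p_n)^{-1}E_f\min_{K\in\mathcal K_n}D_\gamma(F_nK-F)>0.$$

PROOF. The derivatives of order $k$ of the $l$-th term of the series are $O(2^{l(k-\beta)})$. To bound an increment between $x$ and $y$, split the series at $2^{-l}\approx|x-y|$. As $\beta$ is not an integer, this shows that every subseries has bounded Hölder norm of order $\beta$. For small $\tau$, deleting any one term from $f$ therefore leaves a density $g$ satisfying (2.3), with $B$ fixed.

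Given $n$, choose $\delta=2^{-l}$ as at the start of the preceding proof. For large $n$ we have $\delta\ge\delta_n$. Conditionally on the signs at all other levels, (2.9) shows that (2.10) fails with probability at most $e^{-2p_n}\le n^{-2}$. The Borel–Cantelli lemma completes the proof. □

## 3. Optimal tuning

We now show that the lower bound is attained by genuine resampling distributions.

THEOREM 3.1. *Assume* (1.2), *and assume that $\lambda>0$ if $\gamma>1$. Then $R(n,p)\le C\,r(n,p)$ for all $n,p\ge1$, and this bound is achieved with proper rules.*

All rules in this section are proper and map $I$ into itself. We identify absolutely continuous measures with their densities.

Let $m=\lceil\beta+\gamma\rceil$. Let $V_k$ be the space of functions that are polynomials of degree at most $m$ on each dyadic cube of side $2^{-k}$. Write $\Pi_k$ for the orthogonal projection of $L_2(I)$ onto $V_k$, and put $\Delta_k=\Pi_k-\Pi_{k-1}$, with $\Pi_{-1}=0$. Taylor's formula and the equivalence of norms on polynomials give, for $0\le t\le m$ and each such cube $Q$,
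$$\|a-\Pi_ka\|_0+\|\Delta_ka\|_0\le C2^{-kt}\|a\|_t,\qquad\sup_Q|\Pi_kv|\le C2^{kd}\int_Q|v|.\tag{3.1}$$

LEMMA 3.1. *For a proper rule $K$ on $I$ and $0<h\le1$,*
$$ED_\gamma(F_nK-FK)\le Cn^{-1/2}h^{\gamma-d/2}+Ch^\gamma ED_0(F_nK-FK).$$
*Furthermore, there is a signed estimator $\tilde F$ with $\sup_{f\in\mathcal F}ED_\gamma(\tilde F-F)\le C\delta_n^{\beta+\gamma}$.*

PROOF. Put $\nu=F_nK-FK$. If $|e|\le1_Q$, then $E|\nu(e)|\le\{FK(Q)/n\}^{1/2}$. Expand in a rescaled polynomial basis on each cube and apply the Cauchy–Schwarz inequality. This gives
$$E\sup\{|\nu(v)|:v\in V_k,\ \|v\|_0\le1\}\le C(2^{kd}/n)^{1/2}.$$
Choose $l$ with $h/2<2^{-l}\le h$. Summing over $k\le l$, and using (3.1) and $\gamma<d/2$, we get
$$E\sup_{\|a\|_\gamma\le1}|\nu(\Pi_la)|\le Cn^{-1/2}h^{\gamma-d/2}.\tag{3.2}$$
The remainder $|\nu(a-\Pi_la)|$ is at most $Ch^\gamma D_0(\nu)$, which proves the first assertion.

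For the second, take $h=\delta_n$ and $\tilde F(a)=F_n(\Pi_la)$. The sampling error is bounded by (3.2) for the identity rule. The absolute bias is $|\int(a-\Pi_la)(f-\Pi_lf)|\le C\delta_n^{\beta+\gamma}$. □

A *$k$-cell rule* has the form $K(x,\cdot)=\sum_{i\le k}1_{A_i}(x)G_i$, where the $A_i$ partition $I$ and the $G_i$ are absolutely continuous distributions on $I$. Empty cells are allowed. Let $\mathcal M_k$ be the set of finite mixtures of such rules. For a $k$-cell rule, $D_0(F_nK-FK)\le\sum_i|(F_n-F)(A_i)|$. Hence, by convexity,
$$ED_0(F_nK-FK)\le(k/n)^{1/2},\qquad K\in\mathcal M_k.\tag{3.3}$$

We shall find good members of $\mathcal M_k$ by a separation argument of the kind used in the comparison of experiments (Blackwell (1953)). The next lemma, which handles the dual problem, is a form of Dudley's (1974) approximation of convex bodies by polytopes. The same power law occurs in channel quantization (Kartowsky and Tal (2017)).

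LEMMA 3.2. *Let $v_u$, $u\in U$, be twice continuously differentiable functions on $(0,1)^d$ whose gradients and Hessians have norm at most one. Suppose that $\max_uv_u(x)$ is attained for each $x$. For $0<\eta\le1$ there is $U'\subset U$, with at most $C\eta^{-d}$ elements, such that $\max_Uv_u-\max_{U'}v_u\le\eta^2$ everywhere.*

PROOF. Choose a maximizer $u(x)$ for each $x$, and put $T(x)=(\nabla v_{u(x)})(x)+2x$. Since $v_{u(x)}(y)\le v_{u(y)}(y)$, Taylor's formula gives
$$\begin{aligned}v_{u(x)}(x)-v_{u(y)}(x)&\le\{v_{u(x)}(x)-v_{u(x)}(y)\}+\{v_{u(y)}(y)-v_{u(y)}(x)\}\\&\le\{T(x)-T(y)\}^T(x-y)-|x-y|^2\\&\le|T(x)-T(y)|^2/4.\end{aligned}$$
The range of $T$ is bounded, so it contains an $\eta$-net $\{T(y_i)\}$ with at most $C\eta^{-d}$ points. Take $U'=\{u(y_i)\}$. □

To allow for zeros of the density we need two published results.

(a) If $P\not\equiv0$ is a polynomial of degree at most $m$ and $s>0$, then the set $\{z\in I:|P(z)|\le s\max_I|P|\}$ has volume at most $4d\,s^{1/m}$ (Brudnyi and Ganzburg (1973)).

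(b) Let $\Gamma\subset[0,1]^{d+1}$ be a nonempty set of dimension at most $d$, defined by polynomial equations and inequalities. Then $\Gamma$ is the union of the images of at most $C$ twice continuously differentiable maps $(0,1)^d\to\Gamma$ whose partial derivatives of orders one and two are bounded by one. Here $C$ depends only on $d$ and on the number and degrees of the polynomials. This is the Yomdin–Gromov lemma; see Gromov (1987) and Pila and Wilkie (2006).

LEMMA 3.3. *Let $P$ be a polynomial of degree at most $m$ that is nonnegative on $I$, and let $0<\eta\le1$. There is $K\in\mathcal M_k$, with $k\le C\eta^{-d}$, such that*
$$\int_I|vK-v|\le C\eta^2$$
*whenever $v=P+e$, with $e$ twice continuously differentiable and $\|e\|_2\le1$. The constants depend only on $d$ and $m$, and not on the size of $P$.*

PROOF. Proper rules are contractions of $L_1$. It therefore suffices to treat $v_i=P+e_i$, where the $e_i$ form a finite $\eta^2$-net of the admissible $e$ in the supremum norm.

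Let $\Lambda=\inf_{K\in\mathcal M_k}\max_i\int|v_i-v_iK|$. We show that $\Lambda\le C\eta^2$ when $k$ is a large enough multiple of $\eta^{-d}$. Since $\mathcal M_k$ is convex, the Hahn–Banach theorem provides Borel functions $a_i$ with $\sum_i\|a_i\|_0\le1$ and
$$\sum_i\int a_i(v_i-v_iK)\ge\Lambda\qquad\text{for all }K\in\mathcal M_k.\tag{3.4}$$
Let $U$ be the essential range of the vector $a=(a_i)$. It is compact. For $u\in U$ write
$$v_u=\sum_iu_iv_i=c_uP+e_u,\qquad c_u=\sum_iu_i,\qquad\|e_u\|_2\le1.$$
Then $\sum_i\int a_iv_i\le\int\max_Uv_u$.

Given $U'\subset U$ with at most $k$ elements, partition $I$ according to which $u\in U'$ maximizes $v_u(x)$. Send the cell of $u$ to the uniform distribution on $\{y:|a(y)-u|<\xi\}$, a set of positive volume. Inserting this rule in (3.4) and letting $\xi\to0$ gives
$$\Lambda\le\int_I\big(\max_Uv_u-\max_{U'}v_u\big).\tag{3.5}$$

It remains to choose $U'$. If $P\equiv0$, apply Lemma 3.2 after dividing by a constant. Otherwise put $M=\max_IP$ and
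$$Z_j=\{z\in I:2^{-j-1}M<P(z)\le2^{-j}M\},\qquad\eta_j=2^{j/(4m)}\eta,\qquad j\ge0.$$
Let $j_0$ be the last index with $\eta_j\le1$. For each nonempty $Z_j$ with $j\le j_0$, apply (b) to the graph $\{(z,2^jP(z)/M):z\in Z_j\}$. If $(\varphi,\sigma)$ is one of the resulting maps, then $1/2<\sigma\le1$ and
$$\frac{v_u\circ\varphi}{\sigma}=c_u2^{-j}M+\frac{e_u\circ\varphi}{\sigma}.$$
The first term on the right is constant, and the second has first and second derivatives bounded by $C$. Lemma 3.2, applied for each map, gives $C\eta_j^{-d}$ elements of $U$ that make the integrand in (3.5) at most $C\eta_j^2$ on $Z_j$.

Put all these elements in $U'$, together with one that maximizes $c_u$. Because $P\ge0$, this last element makes the integrand at most 2 everywhere. The size of $U'$ is at most $1+C\sum_j\eta_j^{-d}\le C\eta^{-d}$. By (a), the set $Z_j$ has volume at most $C2^{-j/m}$, and the part of $I$ outside $Z_0,\ldots,Z_{j_0}$ has volume at most $C\eta^4$. Hence
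$$\Lambda\le C\sum_{j\le j_0}2^{-j/m}\eta_j^2+C\eta^4\le C\eta^2.\qquad\square$$

PROOF OF THEOREM 3.1. Given a list, let $\hat K$ minimize $D_\gamma(F_nK-\tilde F)$ over it, with $\tilde F$ as in Lemma 3.1. The triangle inequality gives
$$ED_\gamma(F_n\hat K-F)\le\min_{K\in\mathcal K}ED_\gamma(F_nK-F)+C\delta_n^{\beta+\gamma}.\tag{3.6}$$
We shall prove two assertions, in which $\delta_1>0$ and $C_1$ are constants.

(i) A single rule has risk at most $C\rho(1)$ throughout $\mathcal F$.

(ii) For dyadic $\delta\in[\delta_n,\delta_1]$ there is a list of at most $\exp(C_1\delta^{-d})$ rules which contains, for each $f\in\mathcal F$, a rule with risk at most $C\rho(\delta)$.

These imply the theorem. Take the smallest dyadic $\delta\in[\delta_n,\delta_1]$ with $\exp(C_1\delta^{-d})\le2^p$. Then either $\delta<2\delta_n$ or $\delta^{-d}\ge cp$, so $\rho(\delta)\le Cr(n,p)$ and (3.6) applies. If there is no such $\delta$, then $p$ or $n$ is bounded by a constant, and (i) suffices.

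Let $h$ be given by (1.4), with $\delta=1$ in case (i). If $h=n^{-1/d}$, the identity rule has risk at most $Cn^{-\gamma/d}=C\rho$ by Lemma 3.1. We may thus assume that
$$\rho=\eta^2\delta^{\beta+\gamma},\qquad\eta=h/\delta\le1.$$
All the rules constructed below lie in $\mathcal M_k$ with $k\le Ch^{-d}$. By (3.3) and Lemma 3.1 their sampling error is at most $C\rho$, so only the bias needs attention. Assertion (i) follows from Lemma 3.3 with $P=0$, applied to a constant multiple of $f$.

For (ii), write $\delta=2^{-l}$. By Kolmogorov and Tikhomirov (1961), $\mathcal F$ is covered by at most $\exp(C\delta^{-d})$ sets
$$\mathcal F_g=\{f\in\mathcal F:\|f-g\|_0\le\delta^\beta\},\qquad g\in\mathcal F.$$
Fix $g$ and a cube $Q_j$, and work in the coordinate $z_j$. Let $T_f$ be the Taylor polynomial of $\delta^{-\beta}f$ of degree $\lceil\beta\rceil-1$ at the origin. Since $\beta>2$, the remainder is twice continuously differentiable and has $\|\cdot\|_2\le C$. For $f\in\mathcal F_g$, the polynomial $T_f-T_g$ is bounded by $C$ on $I$, and hence $\|T_f-T_g\|_2\le C$. Also $T_g\ge-C$ on $I$. Thus
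$$\delta^{-\beta}f=P+e,\qquad\|e\|_2\le C,$$
where $P=T_g+C\ge0$ does not depend on $f$.

Apply Lemma 3.3 on each cube, after dividing by a constant, and combine the resulting rules by taking the product of their mixing distributions. This gives $K_g\in\mathcal M_k$ with $k\le C\delta^{-d}\eta^{-d}=Ch^{-d}$. For $f\in\mathcal F_g$ its bias $b_f=fK_g-f$ satisfies
$$\int_{Q_j}b_f=0,\qquad\int_{Q_j}|b_f|\le C\eta^2\delta^{\beta+d}\qquad\text{for every }j.\tag{3.7}$$
If $\gamma\le1$, a function with $\|a\|_\gamma\le1$ oscillates by at most $C\delta^\gamma$ on each cube. Then (3.7) gives $D_\gamma(b_f)\le C\rho$, and the rules $K_g$ form the required list.

Now let $\gamma>1$, so that $\lambda>0$. We remove the slowly varying part of the bias by mixing in a tuned density. Mixtures of a kernel estimate and a fitted density go back to Olkin and Spiegelman (1987). For $f\in\mathcal F_g$ put
$$q_f=f-\eta^{-2}(1-\eta^2)\Pi_lb_f.$$
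By (3.1) and (3.7), the subtracted term has integral zero and is bounded by $C\delta^\beta$. Hence $q_f$ is a density if $\delta_1$ is small. Moreover,
$$\|\Delta_iq_f\|_0\le C2^{-i\beta}\quad(0\le i\le l),\qquad\|q_f-\Pi_lq_f\|_0\le C\delta^\beta.$$

For each $i\le l$, partition the supremum norm ball of radius $C2^{-i\beta}$ in $V_i$ into sets of diameter at most $\delta^{\beta+\gamma}2^{i\gamma+i-l}$. The ratio of the radius to this diameter is $C2^{(l-i)(\beta+\gamma+1)}$, so $\exp\{C2^{id}(1+l-i)\}$ sets suffice. Classify the $q_f$ by the sets containing $\Delta_0q_f,\ldots,\Delta_lq_f$. There are at most $\exp(C\delta^{-d})$ classes. Choose a representative $q$ from each. If $q_f$ is in the class of $q$, then orthogonality of the $\Delta_i$ and (3.1) give
$$D_\gamma(q-q_f)\le C\sum_{i\le l}\delta^{\beta+\gamma}2^{i-l}+C\delta^{\beta+\gamma}\le C\delta^{\beta+\gamma}.$$

The list consists of the rules $K=(1-\eta^2)K_g+\eta^2q$, for all $g$ and all the corresponding representatives $q$. It has at most $\exp(C\delta^{-d})$ members. For the member associated with $f$,
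$$fK-f=(1-\eta^2)(b_f-\Pi_lb_f)+\eta^2(q-q_f).$$
If $\|a\|_\gamma\le1$, then by (3.1) and (3.7),
$$\Big|\int a(b_f-\Pi_lb_f)\Big|=\Big|\int(a-\Pi_la)b_f\Big|\le C\eta^2\delta^{\beta+\gamma}.$$
Thus $D_\gamma(fK-f)\le C\rho$, which proves (ii). □

## 4. Estimation of densities and functionals

For density estimation in $L_1$, Theorems 2.1 and 3.1 give
$$R(n,p)\asymp\max\{n^{-\beta/(2\beta+d)},\ (n^2p^{\beta-2})^{-1/(d+4)}\},$$
and the densities are allowed to vanish. As an illustration, take $d=1$ and $\beta=4$, the usual setting for bias reduction. The best risk is then of order $(np)^{-2/5}$ until $p$ reaches $n^{1/9}$, and of order $n^{-4/9}$ afterwards. In the first range the rate depends on the number of bits exactly as it does on the sample size.

In general, (1.3) has two thresholds.

COROLLARY 4.1. *Assume* (1.2), *with $\lambda>0$ if $\gamma>1$, and let $p_n\ge1$.*

(i) *$R(n,p_n)$ is of the minimax order $n^{-(\beta+\gamma)/(2\beta+d)}$ if and only if*
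$$\liminf_{n\to\infty} p_n\,n^{-d/(2\beta+d)}>0.$$

(ii) *If $2\le\gamma<d/2$, then the unsmoothed bootstrap has maximum risk of exact order $n^{-\gamma/d}$, and $R(n,p_n)=o(n^{-\gamma/d})$ if and only if*
$$p_n\,n^{-(\gamma-2)/(\beta+\gamma-2)}\to\infty.$$

PROOF. The first term in (1.3) is of smaller order than the second, because $\gamma<d/2$. The third term is proportional to a negative power of $p$. It equals the first at $p=n^{d/(2\beta+d)}$ and the second at $p=n^{(\gamma-2)/(\beta+\gamma-2)}$. Both equivalences follow. The risk of $F_n$ is bounded above by Lemma 3.1. It is bounded below by Theorem 2.1, since $r(n,1)=n^{-\gamma/d}$ when $\gamma\ge2$. □

The estimator $\tilde F$ of Lemma 3.1 attains the minimax order with one fixed signed kernel. The tuning required in (i) is therefore a cost of nonnegativity. Its amount is of the same order as the number of bits that suffice to encode $f$ itself to the minimax $L_1$ accuracy.

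Finally we consider rules with real parameters.

COROLLARY 4.2. *Assume* (1.2), *and fix $A>0$. Let $K_\theta$, $\theta\in[0,1]^q$, be rules, possibly depending on $n$, such that*
$$D_0\{K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\}\le n^A\max_i|\theta_i-\theta_i'|,\qquad x\in I.\tag{4.1}$$
*There are $c>0$ and $n_0$, not depending on $q$, such that for $n\ge n_0$ every data-based choice $\hat\theta$ satisfies*
$$\sup_{f\in\mathcal F}ED_\gamma(F_nK_{\hat\theta}-F)\ge c\,r(n,q\log n).$$

PROOF. Round $\hat\theta$ to a grid of mesh at most $n^{-A-1}$. This gives a $p$-bit smoother with $p\le Cq\log n$. Since $D_\gamma\le D_0$, the loss changes by at most $1/n$. Apply Theorem 2.1, and note that $r(n,p)\ge n^{-1/2}$. □

The rescaled bootstrap (1.1) with a normal kernel has three parameters, namely $h$, $s$ and the centre. After a linear change of parameters it satisfies (4.1), provided $h$ and $s$ lie between fixed powers of $n$. Any extension of it that satisfies (4.1) with a fixed number of parameters has maximum $L_1$ risk at least
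$$c\,n^{-2/(d+4)}(\log n)^{-(\beta-2)/(d+4)}.$$
Wang (1995) found that one rescaling parameter leaves the exponent of density estimation unchanged. Under (4.1), the exponent $2/(d+4)$ of the maximum $L_1$ risk cannot be improved even with $n^{o(1)}$ parameters. The minimax rate needs at least of order $n^{d/(2\beta+d)}/\log n$ of them.

## 5. Conclusions

We have treated rescaling, transformation, bounded reweighting and data sharpening as instances of one operation, the selection of a nonnegative rule from a list. Over Hölder balls of order $\beta>2$, the best accuracy obtainable from a list of a given length is (1.3), up to constant factors. This holds for the density in $L_1$ and for classes of linear functionals of smoothness $\gamma<d/2$, with the density bounded away from zero when $\gamma>1$. An improvement on the best untuned rule by a power of $n$ requires polynomially many bits.

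The optimal rules were obtained by a separation argument and depend on $\beta$ and $L$, so they serve as a benchmark rather than as a ready procedure. When $\gamma>1$ and the density may vanish, we have proved only the lower bound. Schemes that form each bootstrap observation from several data points at once need a separate analysis.
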